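# LEADERS GET RETESTED: A SHORT PROOF OF THE MINIMAX COST OF JOINT SELECTION AND REPORTING

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing an $\varepsilon$-optimal candidate among $M$ and reporting its mean within $\eta$, with error probability $\delta$, costs $\Theta[(M/\varepsilon^2+1/\eta^2)\log(1/\delta)]$ evaluations. This is the finite-pool minimax theorem of the PAIRS paper (Anonymous, 2027), whose proof uses median elimination and a stopped relative-entropy inequality. We prove the full theorem without either. For the upper bound, we retest the current empirical leader $M$ times and return one of those $M$ leaders at random. One batch size and one count replace the elimination rounds and their accuracy and confidence schedules. For the lower bound, we multiply the likelihood ratios of two opposite biases, which leaves a quantity that depends only on the number of evaluations. A single pool of fair coins then forces both cost terms. The only outside results used are the inequalities of Hoeffding, Cauchy–Schwarz, and Jensen.

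## 1 Motivation: A False Leader Is Likely but Short-Lived

Consider a pool in which one candidate always scores $0.6$ and the other $M-1$ are fair coins. Evaluate each candidate $b$ times. When $M$ is much larger than $2^b$, some coin very likely shows only heads, so the empirical leader is wrong. Preventing every such accident makes $b$ grow like $\log M$. For moderately large $b$, however, only a small fraction of the coins score above $0.6$, and retesting soon exposes them. A false leader is likely to appear, but it is unlikely to be leading at a randomly chosen time.

Avoiding the factor $\log M$ is the main difficulty in the finite-pool characterization of Anonymous (2027, Eq. (14) and Theorem 17). Its proof uses median elimination, which repeatedly halves the pool and controls the loss and cost of every round (Even-Dar et al., 2006). We instead bound the total time that false leaders spend in front. We also replace the information inequality behind the lower bound (Kaufmann et al., 2016) with a direct calculation. The source's two-candidate Gaussian bounds and controller guarantees are separate results and are not treated here.

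## 2 The Joint Task and Its Cost

Fix $M\ge2$. Worlds are iid vectors $Y\in[0,1]^M$ with unknown law $P$, and the coordinates of one world may be arbitrarily dependent. Put $\mu_i=\mathbb EY(i)$ and $\mu_*=\max_i\mu_i$. Candidate $i$ is *acceptable* if $\mu_i\ge\mu_*-\varepsilon$.

At each step, a procedure chooses a nonempty set of candidates and sees their coordinates in a fresh world, at unit cost per coordinate. Its decisions may use past observations and an independent random seed. Let $C$ be its total cost. The procedure *completes* if it stops with a candidate $\hat i$ and a report $\hat\mu$. It may also abstain. Write $A$ for the completion event and

$$G=\{\mu_*-\mu_{\hat i}\le\varepsilon,\ |\hat\mu-\mu_{\hat i}|\le\eta\}.$$

A procedure is *valid* if, for every $P$,

$$\Pr(A)\ge .95,\qquad \Pr(A\cap G^c)\le\delta. \tag{1}$$

The minimax cost $\mathcal C^*$ is the infimum of $\sup_P\mathbb E_PC$ over valid procedures. The *selection transcript* consists of the seed and all observations made before reporting begins. Logarithms are natural, and $L=\log(1/\delta)$.

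## 3 Counting for Sufficiency and Reflection for Necessity

### 3.1 Each Lucky Average Leads at Most Once

A *batch* is $b$ fresh evaluations of one candidate. The *leader* is the candidate with the largest average over all its evaluations so far, with ties broken by index.

**Algorithm 1** Retest the leader

1. Give every candidate one batch.
2. For $t=1,\dots,M$, record the current leader as $I_t$ and give it one more batch.
3. Draw $T$ uniformly from $\{1,\dots,M\}$, independently of the data, and return $\hat i=I_T$.

**Proposition 1 (A random leader is acceptable).** *For every $P$, $\varepsilon>0$, and integer $b\ge1$, Algorithm 1 costs exactly $2Mb$ and satisfies*

$$\Pr(\mu_{\hat i}<\mu_*-\varepsilon)\le\frac{2}{e^{b\varepsilon^2/2}-1}. \tag{2}$$

Unless the best candidate is underestimated, an unacceptable leader needs an inflated average, and the retest immediately replaces that average. The expected number of inflated averages is at most a small multiple of $M$. Drawing among $M$ leaders cancels the factor $M$. Appendix A.1 gives the proof.

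### 3.2 Opposite Biases Cancel the Outcomes

Let $\mathbb P_0$ describe a run in which all coordinates are independent fair coins. For $S\subseteq\{1,\dots,M\}$, let $\mathbb P_{S,x}$ change the means of the coins in $S$ to $1/2+x$. Let $N_S$ count all evaluations of candidates in $S$.

**Proposition 2 (Reflected biases).** *Fix any procedure and $0<x<1/2$. Let $E\subseteq A$ be an event determined by the output, with $p=\mathbb P_0(E)>0$. Then*

$$\mathbb P_{S,x}(E)\,\mathbb P_{S,-x}(E)\ \ge\ p^2(1-4x^2)^{\mathbb E_0N_S/p}, \tag{3}$$

*where the right side is zero if $\mathbb E_0N_S=\infty$.*

Each evaluation in $S$ multiplies one likelihood ratio by $1+2x$ and the other by $1-2x$. Their product is therefore $(1-4x^2)^{N_S}$ on every finite run, whatever the outcomes and the stopping rule. Appendix B.1 gives the proof.

## 4 The Minimax Cost of the Joint Task

**Theorem 3 (Finite-pool rate with explicit constants).** *Let $M\ge2$, $0<\varepsilon\le1/16$, $0<\eta\le1/8$, and $0<\delta\le.1$. Then*

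$$\frac1{1020}\left(\frac M{\varepsilon^2}+\frac1{\eta^2}\right)\log\frac1\delta\ \le\ \mathcal C^*\ \le\ \left(\frac{7M}{\varepsilon^2}+\frac1{\eta^2}\right)\log\frac1\delta. \tag{4}$$

*The procedure giving the upper bound has deterministic cost, always completes, and reports without bias conditional on its selection transcript. The lower bound holds under $\mathbb P_0$ for every valid procedure, including those that choose subsets adaptively, stop at random times, or abstain.*

This contains every assertion of Theorem 17 of Anonymous (2027), in the same model and parameter range. For the upper bound, we follow Algorithm 1 with a fresh report (Appendix A.2). For the lower bound, we apply Eq. (3) twice. Biasing one coin changes the acceptable winner, and biasing all coins changes the correct report (Appendix B.2).

## 5 Comparison: What the Shorter Proof Removes

The shortest earlier proofs of the selection rate that we know use halving, through either median elimination or a knockout tournament. The tournament has an easier one-round estimate, but both must add up losses, failure probabilities, and costs across rounds. Table 1 compares the steps.

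Table 1: Steps needed for the finite-pool theorem.

| Step | Halving and relative entropy | This proof |
|---|---|---|
| Sample sizes | Accuracy and confidence schedules | One batch size |
| Selection error | One-round estimate, then accumulation over random survivor sets | One expected count |
| Selection cost | Series of shrinking pools times growing samples | $2Mb$ by definition |
| Adaptive stopping in the lower bound | Stopped chain rule and data processing | Pathwise product, Cauchy–Schwarz, and Jensen |
| Hard instances | Two in the source | One |

The shorter argument also recovers or improves the source's explicit bounds (Appendix C). It has two operational costs. Algorithm 1 draws one random index, which the source's model permits, and it uses $M$ sequential retests where halving uses $\lceil\log_2M\rceil$ rounds.

## 6 Related Work

The selection rate is due to Even-Dar et al. (2006) and Mannor & Tsitsiklis (2004). Knockout tournaments give another halving argument (Feige et al., 1994; Falahatgar et al., 2017). Hassidim et al. (2020) combine aggressive elimination, a random subset, and a final uniform stage. They obtain cost $18M\varepsilon^{-2}\log(1/\delta)$ for $\delta\le.05$, with sharper constants asymptotically. Jin et al. (2021) attain the rate in a single pass with a more involved analysis. Median elimination remains the subroutine in recent work on instance complexity (Aronow et al., 2026; Yao et al., 2026).

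The closest work is Li et al. (2023). Steps 1 and 2 of Algorithm 1 are a batched form of their explore-first greedy rule, and treating the best candidate's lowest running average as a boundary is their idea. They return the final leader and prove large-pool Gaussian guarantees under a fixed gap or a bounded number of acceptable candidates. The latter condition also appears in Li et al. (2024). Step 3 is the empirical-distribution-of-plays recommendation (Bubeck et al., 2009), restricted to the retests. Charging each play to a pair of candidate and sample count is standard in regret analysis (Lattimore & Szepesvári, 2020). Our contribution is the observation that these ingredients give Eq. (2) for every finite pool, with no condition on the means.

The Cauchy–Schwarz step in Proposition 2 is the classical Hellinger-affinity bound (Le Cam, 1973). Lee & Valiant (2019), among others, use Hellinger distance for adaptive coin sampling. Raising one coin at a time is a standard construction (Auer et al., 2002; Mannor & Tsitsiklis, 2004). The joint task, the fresh report, and the alternative that raises all coins are taken from Anonymous (2027).

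## 7 Conclusion

The finite-pool rate follows from two elementary facts. A lucky average can lead only once before it is retested, and the product of two opposite likelihood ratios records only how many evaluations were bought.

## References

Anonymous. Winners need witnesses: Certified replay selection and reporting with PAIRS. Submission to ICLR, 2027.

P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in multi-armed bandits problems. In *Algorithmic Learning Theory*, 2009. arXiv:0802.2655.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

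M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh. Maximum selection and ranking under noisy comparisons. In *International Conference on Machine Learning*, 2017.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

A. Hassidim, R. Kupfer, and Y. Singer. An optimal elimination algorithm for learning a best arm. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2006.11647.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

T. Jin, K. Huang, J. Tang, and X. Xiao. Optimal streaming algorithms for multi-armed bandits. In *International Conference on Machine Learning*, 2021. arXiv:2410.17835.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

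T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1(1):38–53, 1973.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228, 2019.

Z. Li, W. Fan, and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951, 2023.

Z. Li, W. Fan, and L. J. Hong. Efficient budget allocation for large-scale LLM-enabled virtual screening. arXiv:2408.09537, 2024.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

J. Yao, J. Zhao, and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

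## A The Upper Bound by Counting False Leaders

We use Hoeffding's (1963) inequality in the following form. If $\overline Y$ averages $n$ iid variables in $[0,1]$ with mean $\mu$, and $u>0$, then each of $\Pr(\overline Y\ge\mu+u)$ and $\Pr(\overline Y\le\mu-u)$ is at most $e^{-2nu^2}$.

### A.1 Selection

*Proof of Proposition 1.* The algorithm buys $2M$ batches. Each evaluation uses its own world, so we may draw an infinite iid stream for every candidate in advance and reveal it as needed. Let $m_{i,k}$ be the average of the first $k\ge1$ batches in stream $i$. Fix a best candidate $i_*$ and put

$$\theta=\mu_*-\frac\varepsilon2,\qquad s=\sum_{k\ge1}e^{-kb\varepsilon^2/2}=\frac1{e^{b\varepsilon^2/2}-1}.$$

Define an event and a count:

$$D=\{m_{i_*,k}<\theta\text{ for some }k\},\qquad Z=\#\{(i,k): i\text{ is unacceptable and }m_{i,k}\ge\theta\}.$$

Summing Hoeffding's bound with $n=kb$ and $u=\varepsilon/2$ gives $\Pr(D)\le s$ and $\mathbb EZ\le Ms$.

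Outside $D$, every leader has average at least $\theta$, because $i_*$ does. A step at which an unacceptable $i$ leads with $k$ batches thus yields a pair $(i,k)$ counted by $Z$. No pair occurs twice, because the leader receives another batch. Hence, outside $D$, at most $Z$ of $I_1,\dots,I_M$ are unacceptable. Since $T$ is uniform and independent of the streams,

$$\Pr(\hat i\text{ is unacceptable})\le\Pr(D)+\frac{\mathbb EZ}M\le2s.\qquad\square$$

### A.2 Fresh reporting

*Proof of the upper bound in Theorem 3.* Set

$$b=\left\lceil\frac2{\varepsilon^2}\log\frac5\delta\right\rceil,\qquad n_R=\left\lceil\frac1{2\eta^2}\log\frac4\delta\right\rceil.$$

Run Algorithm 1, and report the average $\hat\mu$ of $n_R$ fresh evaluations of $\hat i$. By Eq. (2), the selection error is at most $2/(5/\delta-1)\le\delta/2$.

Given the selection transcript, the reporting observations are iid with mean $\mu_{\hat i}$. The report is therefore conditionally unbiased, and it errs by more than $\eta$ with probability at most $2e^{-2n_R\eta^2}\le\delta/2$. The procedure always completes, so it is valid.

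Its cost is exactly $2Mb+n_R$. In the stated range, $\log(5/\delta)\le1.7L$, and both $L/\varepsilon^2$ and $L/\eta^2$ exceed $100$. Thus $b\le3.5L/\varepsilon^2$ and $n_R\le L/\eta^2$. $\square$

## B The Lower Bound on One Pool of Fair Coins

### B.1 Reflection

*Proof of Proposition 2.* Once the seed is fixed, every decision is a function of the bits already seen. A completed run is then one of countably many finite bit strings, and its probability is the product of the probabilities of its bits. If it shows $h$ ones and $N_S-h$ zeros on $S$, its likelihood ratios for $\mathbb P_{S,\pm x}$ against $\mathbb P_0$ are

$$\Lambda_\pm=(1\pm2x)^h(1\mp2x)^{N_S-h},\qquad\text{so}\qquad\Lambda_+\Lambda_-=(1-4x^2)^{N_S}.$$

Summing over the runs in $E$ and averaging over the seed gives $\mathbb P_{S,\pm x}(E)=p\,\mathbb E_0[\Lambda_\pm\mid E]$. By Cauchy–Schwarz and then Jensen,

$$\mathbb P_{S,x}(E)\,\mathbb P_{S,-x}(E)\ \ge\ p^2\Big(\mathbb E_0\big[(1-4x^2)^{N_S/2}\mid E\big]\Big)^2\ \ge\ p^2(1-4x^2)^{\mathbb E_0[N_S\mid E]}.$$

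Finally, $\mathbb E_0[N_S\mid E]\le\mathbb E_0N_S/p$. $\square$

### B.2 The two costs

*Proof of the lower bound in Theorem 3.* Fix a valid procedure. Suppose that, in Proposition 2, $p\ge.475$, $x\le3/8$, and $\mathbb P_{S,x}(E)\le\delta$. Bounding $\mathbb P_{S,-x}(E)$ by one and taking logarithms gives

$$\mathbb E_0N_S\ \ge\ \frac{p\log(p^2/\delta)}{-\log(1-4x^2)}\ \ge\ \frac{.475\,L/3}{-\log(1-4x^2)}\ \ge\ \frac L{60x^2}. \tag{B.1}$$

The second inequality uses $p^3>.1\ge\delta$. The third uses $-\log(1-4x^2)\le4x^2/(1-4x^2)\le64x^2/7$.

*Selection.* Take $S=\{j\}$, $x=2\varepsilon$, and $E=A\cap\{\hat i\ne j\}$. Under $\mathbb P_{S,x}$ only $j$ is acceptable, so $\mathbb P_{S,x}(E)\le\delta$. At most one $j$ has $\mathbb P_0(A\cap\{\hat i=j\})>\mathbb P_0(A)/2$, and every other $j$ has $p\ge.475$. Summing Eq. (B.1) over $M-1\ge M/2$ such candidates gives

$$480\,\mathbb E_0C\ge ML/\varepsilon^2.$$

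*Reporting.* Take $S=\{1,\dots,M\}$, $x=3\eta$, and $E=A\cap\{|\hat\mu-1/2|\le\eta\}$. Validity gives $p\ge.95-\delta\ge.85$. Under $\mathbb P_{S,x}$, a report in $E$ misses every candidate's mean by at least $2\eta$, so $\mathbb P_{S,x}(E)\le\delta$. Since $N_S=C$, Eq. (B.1) gives

$$540\,\mathbb E_0C\ge L/\eta^2.$$

Adding the two inequalities proves the lower bound in Eq. (4). $\square$

## C Recovering the Source's Explicit Constants

Theorem 3 does not depend on this appendix. We check here that the finite-parameter bounds inside the source's proof also follow.

For a selection error allocation $\delta_s\in(0,1)$, take $b=\lceil2\varepsilon^{-2}\log(3/\delta_s)\rceil$. Proposition 1 gives error at most $\delta_s$ at cost at most $4M\varepsilon^{-2}\log(3/\delta_s)+2M$. The source's bound is $64M\varepsilon^{-2}[9\log(3/\delta_s)+81\log2]+4M$. The reporting stage is the same in both constructions.

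For the lower bounds, write $\psi(x)=-\log(1-4x^2)$, $p_0=.95-\delta$, and

$$K=p_0\log\frac{p_0}\delta+(1-p_0)\log\frac{1-p_0}{1-\delta}\ \le\ p_0\log\frac{p_0}\delta\ \le\ L.$$

In this notation, the source's bounds are $L_s=2(M-1)K/\psi(4\varepsilon)$ and $L_r=2K/\psi(2\eta)$.

The selection argument in Appendix B.2 applies to every $x\in(\varepsilon,2\varepsilon]$. Let $x\downarrow\varepsilon$ in the second bound of Eq. (B.1). The power series of $\psi$ gives $\psi(4\varepsilon)\ge16\psi(\varepsilon)$, so

$$\mathbb E_0C\ \ge\ \frac{.475(M-1)L}{3\psi(\varepsilon)}\ \ge\ \frac{(M-1)K}{8\psi(\varepsilon)}\ \ge\ L_s.$$

For every $x\in(2\eta,3\eta]$, the reporting event is incorrect under both $\mathbb P_{S,x}$ and $\mathbb P_{S,-x}$. The left side of Eq. (3) is then at most $\delta^2$. Since $p\ge p_0$,

$$\mathbb E_0C\ \ge\ \frac{2p\log(p/\delta)}{\psi(x)}\ \ge\ \frac{2K}{\psi(x)}.$$

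Letting $x\downarrow2\eta$ gives $\mathbb E_0C\ge L_r$.
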